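# Per-Node Oracle Complexity of Differentially Private Distributed Nonconvex Stochastic Optimization over Arbitrary Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many sampled gradients each node of a network must evaluate to solve a nonconvex empirical risk minimization problem with finite cumulative differential privacy budgets $\epsilon,\delta$. The costs are smooth and are accessed through a first-order oracle. Gradient differences between samples are bounded, but gradients need not be. The adversary is an eavesdropper or a coalition of a fixed number of semi-honest nodes. Two inequalities characterize the achievable per-node oracle budgets. One comes from sampling. The other comes from privacy and is determined by the small cuts of the graph. The characterization requires large datasets, a small target error, $\delta$ small relative to the inverse number of samples, at least polylogarithmic dimension, and budgets of at least one gradient per iteration. Necessity holds for every algorithm in the oracle model, with unlimited rounds and bandwidth. Sufficiency is attained with quantized communication. For fixed problem constants, finding an $\alpha$-stationary point in dimension $r$ then takes $\tilde\Theta(\alpha^{-3}+\chi\sqrt r\,\alpha^{-2})$ oracle calls in total. Here $\chi$ is an explicit graph index between a constant and the square root of the number of nodes. Matching bounds are also given under the Polyak-Łojasiewicz condition.

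## I. Introduction

Training a nonconvex model over a network consumes two resources: the bits exchanged by the nodes and the gradients they evaluate. When the data are sensitive, the entire execution should also be differentially private, however many iterations it takes.

Chen, Wang and Zhang [1] combine privacy noise and a probabilistic quantizer with a growing sample-size, and avoid assuming bounded gradients. Their point is that privacy can be paid for with sampled gradients instead of accuracy. Under the Polyak-Łojasiewicz (PL) condition, their oracle complexity for error $\eta$ is about $\eta^{-3}$. They use one sample-size at all nodes and one analysis for eavesdroppers and semi-honest nodes. How much must be paid, and by which nodes, is left open.

Better upper bounds follow from variance reduction [4], both with a trusted curator [2] and with an untrusted server [3]. Without privacy, oracle lower bounds for nonconvex and PL problems are obtained from chains of hidden directions [5]–[8]. The chains of [5], [6] need polynomially large dimension, which limits their use for private problems, as noted in [2].

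Oracle lower bounds that use privacy are scarce. The bounds of [9] require each gradient to be privatized separately. The closest work is by Menart and Nikolov [10], on convex costs held by one curator. Their nonsmooth bound assumes a private proxy oracle. Their smooth bound has no such assumption and is related to private mean estimation.

The graph is known to matter for privacy. Restricting the adversary to one node's view can improve accuracy [11], and the error of summation on a trust graph is bounded through packing and domination numbers [12]. These works do not determine oracle complexity.

This leads to two questions. Which nodes must evaluate how many gradients for a distributed nonconvex algorithm to be private? How does the answer depend on the graph and the adversary? Under the parameter restrictions listed in the abstract (Assumptions 4 and 5), the contributions are as follows.

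- **The achievable per-node budgets are characterized on every connected graph** (Theorem 4). For budgets of at least one gradient per iteration, the gap is logarithmic against an eavesdropper. Against coalitions of $t$ nodes there is a further factor $\sqrt{t+1}$.

- **The total oracle complexity is determined up to logarithms for fixed $t$** (Theorem 5). For fixed problem constants, it is $\tilde\Theta(\alpha^{-3}+\chi\sqrt r\,\alpha^{-2})$ for stationarity and $\tilde\Theta(\eta^{-1}+\chi\sqrt r\,\eta^{-1/2})$ under the PL condition. On some graphs with $n$ nodes, equal budgets lose a factor $\tilde\Theta(n^{1/3})$ in high dimension.

- **The lower bound assumes no private oracle and no form of update rule** (Theorem 3). It rests on a chain that reuses coordinates like a binary counter, so polylogarithmic dimension suffices.

- **A quantized algorithm attains these bounds** (Theorems 1 and 2). It uses node-dependent sample-sizes and places noise only at selected nodes.

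The tree-structured gradient estimator comes from [2], [4], and masking along edges from [13]. The lower bound borrows sequential hiding from [5], weakly biased samples from [7], tracing attacks from [14], [15], and the product structure of transcripts as used in [16]. To our knowledge, the characterization, the counter chain and the argument that charges each separated group of nodes at every stage are new.

Section II formulates the problem. Section III gives the main results, Section IV evaluates them on several graphs, and Section V concludes. The lower bound is proved in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\mathcal N$ denotes a Gaussian law. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $c$ denotes positive universal constants that may change between occurrences. The symbols $O,\Omega,\Theta$ hide universal constants, and a tilde also hides polylogarithmic factors in the parameters. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

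## II. Preliminaries and problem formulation

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. For $S\subseteq\mathcal V$, let $\partial S$ be the set of nodes outside $S$ that have a neighbor in $S$.

### B. Distributed stochastic optimization

Node $i$ holds samples $\xi_{i,1},\dots,\xi_{i,D}$ from a set $\Xi$. The global cost is

$$F(x)=\frac1{nD}\sum_{i=1}^n\sum_{l=1}^D\ell_i(x,\xi_{i,l}),\qquad x\in\mathbb R^r,\qquad F^*=\inf F.$$

**Assumption 1.** For all $i$, $x$ and $\xi,\xi'\in\Xi$, the function $\ell_i(\cdot,\xi)$ is $L$-smooth and $\|\nabla\ell_i(x,\xi)-\nabla\ell_i(x,\xi')\|\le C$.

**Assumption 2.** $F(0)-F^*\le\Delta_0$.

**Assumption 3 (PL).** For some $\mu\in(0,L]$ and all $x$, $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$.

**Remark 1.** The bound by $C$ is the adjacency bound of [1], imposed on every pair of samples. It bounds neither the gradients nor the differences between nodes.

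Two problems are treated together.

- *Problem S.* Under Assumptions 1 and 2, find $x$ with $\|\nabla F(x)\|\le\alpha$. Put $T=L\Delta_0/\alpha^2$ and $R=1$.
- *Problem P.* Under Assumptions 1–3, find $x$ with $F(x)-F^*\le\eta$, where $\eta<\Delta_0$. Put $\alpha=\sqrt{2\mu\eta}$, $T=2L/\mu$ and $R=\lceil\log_4(\Delta_0/\eta)\rceil$.

In both cases, let

$$B=C/\alpha,\qquad N=T+B.$$

**Definition 1 (Algorithm).** An algorithm knows $\mathcal G$ and the parameters, and runs for any number of rounds. The nodes have independent private random seeds. In each round, Node $i$ makes finitely many adaptive oracle calls and then sends an arbitrary message to each neighbor. A call $(x,l)$ returns $\ell_i(x,\xi_{i,l})$ and $\nabla\ell_i(x,\xi_{i,l})$. This is the only access to costs and data. All rules are measurable maps between standard Borel spaces.

The algorithm *solves* a problem if, on every instance satisfying its assumptions, each node with probability at least $1/2$ eventually produces an estimate meeting the target. An *oracle budget* bounds the number of calls in every execution under Assumption 1.

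### C. Quantized communication

Our algorithm uses the probabilistic quantizer employed in [1]. It maps $x\in\mathbb R^r$ to $\Delta\lfloor x/\Delta+U\rfloor$, where $U$ is uniform on $[0,1)^r$ and the floor acts coordinatewise. The error has norm at most $\Delta\sqrt r$. Only integer vectors modulo an integer $M$ are transmitted. The lower bound places no restriction on messages.

### D. Differential privacy

The two adversary models of [1] are considered, with collusion allowed in the second.

- An *eavesdropper* observes all messages.
- A *coalition* of at most $t$ semi-honest nodes, where $t\ge1$, observes its members' seeds, oracle answers and messages.

For the eavesdropper, set $t=0$ in all formulas.

**Definition 2 (Differential privacy).** An algorithm is $(\epsilon,\delta)$-differentially private if the observations $Y,Y'$ of each admissible adversary, over all rounds, satisfy

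$$\mathbb P(Y\in\mathcal O)\le e^\epsilon\,\mathbb P(Y'\in\mathcal O)+\delta$$

for every measurable $\mathcal O$. This must hold for all costs satisfying Assumption 1 and all pairs of datasets differing in one sample. For a coalition, that sample belongs to a node outside it.

**Definition 3 (Exposed and separable sets).** Against the eavesdropper, the *exposed* sets are the singletons. Against coalitions, they are the nonempty connected sets $S\ne\mathcal V$ with $|\partial S|\le t$.

A set $I\subseteq\mathcal V$ is *separable* if there are pairwise disjoint exposed sets $S_i\ni i$, $i\in I$. Let $\nu$ be the largest size of a separable set, and let

$$\chi=\max\Big\{\frac{g^{3/2}s}{n}:\ \text{there are $g$ pairwise disjoint exposed sets, each of size at least $s$}\Big\}.$$

**Remark 2.** For each exposed set, some admissible adversary sees every message entering or leaving it. Against coalitions, the components left after deleting any one node are exposed. Hence every singleton is separable. The $g$-th largest such component has size at most $n\chi g^{-3/2}$, and summing gives $\chi\ge1/6$. Since $gs\le n$, also $\chi\le\sqrt\nu\le\sqrt n$.

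## III. Main result

For positive per-node budgets $\mathbf Q=(Q_1,\dots,Q_n)$, define

$$\Gamma_1(\mathbf Q)=\frac{NB}{n^2}\sum_{i=1}^n\frac1{Q_i},\qquad
\Gamma_2(\mathbf Q)=\frac{N\sqrt r}{n}\max_{I\text{ separable}}\Big(\sum_{i\in I}\frac1{Q_i^2}\Big)^{1/2}.$$

We show that the achievable budgets are described, up to the factors in Theorem 4, by

$$\Gamma_1(\mathbf Q)\le1,\qquad\Gamma_2(\mathbf Q)\le1.\tag{1}$$

### A. The proposed algorithm

Fix $\mathbf Q$ satisfying (1), and put $\kappa_i=\min\{nQ_i/(N\sqrt r),\sqrt\nu\}$. Then $\kappa_i\ge1$, and

$$\sum_{i\in I}\kappa_i^{-2}\le2\quad\text{for every separable }I.\tag{2}$$

The first lemma decides where noise is added.

**Lemma 1.** There are weights $\omega_v\ge0$ with $\sum_v\omega_v^2\le8(t+1)(1+\log_2n)$ such that $\max_{v\in S}\omega_v\ge1/\kappa_i$ for every exposed $S$ and every $i\in S$.

**Proof.** For the eavesdropper, take $\omega_i=1/\kappa_i$ and use (2).

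For coalitions, fix $j\ge0$. Let $\mathcal S_j$ be the family of exposed sets containing a node $i$ with $2^j\le\kappa_i<2^{j+1}$. Take a maximal collection $S_1,\dots,S_g$ of pairwise disjoint inclusion-minimal members of $\mathcal S_j$, and choose one such node in each. By (2), $g\le8\cdot4^j$. Let $X_j$ consist of the chosen nodes and all nodes of $\partial S_1,\dots,\partial S_g$. Then $|X_j|\le(t+1)g$.

Every $S\in\mathcal S_j$ contains a minimal member $S'$, which meets some $S_a$. If $S'\subseteq S_a$, then $S'=S_a$. Otherwise $S'$ meets $\partial S_a$, because it is connected. In both cases $S$ meets $X_j$.

Set $\omega_v=\max\{2^{-j}:v\in X_j\}$, or $0$ if there is no such $j$. At most $1+\log_2n$ values of $j$ occur, which gives the claim. ∎

Let $\beta\in(0,1/2]$ be a failure probability. Put $\lambda_0=\ln(nNR/(\beta\delta))$ and $\lambda=c_\lambda\lambda_0$, where $c_\lambda$ is a sufficiently large universal constant.

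**Assumption 4.** $B\ge1$ and $nD\epsilon\ge R\lambda^4\sqrt{(t+1)\nu rBN}$.

Let $\bar T=\lceil11T\rceil$. Let $H$ be the least power of two with $H\ge B$, and put $b_k=\gcd(k,H)$, so that $b_0=H$. Set

$$\gamma_{i,k}=\min\Big\{D,\Big\lceil\frac{\lambda^3\sqrt{t+1}\,b_kQ_i}{N}\Big\rceil\Big\},\qquad
\sigma=\frac{n\alpha}{\lambda^2\sqrt{(t+1)r}},$$

$$\Delta=\frac{\alpha}{3\lambda D\sqrt r},\qquad M=\Big\lceil\frac{\lambda nN\alpha}{\Delta}\Big\rceil.$$

---

**Algorithm 1.** Private quantized descent with node-dependent sample-sizes

**Initialization:** a common point $x_0$ and a spanning tree of $\mathcal G$.

**for** $k=0,\dots,\bar T$ **do**

1. Node $i$ draws $\gamma_{i,k}$ samples without replacement and computes their average $\bar\varphi_{i,k}$ of
$$\varphi_{i,k}(\xi)=\begin{cases}\nabla\ell_i(x_k,\xi),&b_k=H,\\ \nabla\ell_i(x_k,\xi)-\nabla\ell_i(x_{k-b_k},\xi),&b_k<H.\end{cases}$$
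2. Node $i$ computes $z_{i,k}=\lfloor(\bar\varphi_{i,k}+d_{i,k})/\Delta+U_{i,k}\rfloor$, where $d_{i,k}\sim\mathcal N(0,\sigma^2\omega_i^2I_r)$.
3. On each edge, the smaller endpoint sends a fresh uniform mask in $\mathbb Z_M^r$ to the other. Node $i$ forms $\tilde z_{i,k}$ from $z_{i,k}$ by adding the masks it sent and subtracting those it received, modulo $M$.
4. The $\tilde z_{i,k}$ are summed modulo $M$ along the tree, and the sum is returned to all nodes. Let $\bar z_k$ be $\Delta/n$ times its representative in $(-M/2,M/2]^r$.
5. Put $\widehat\nabla_k=\bar z_k$ if $b_k=H$, and $\widehat\nabla_k=\widehat\nabla_{k-b_k}+\bar z_k$ otherwise. If $\|\widehat\nabla_k\|\le3\alpha/4$ or $k=\bar T$, return $x_k$. Otherwise set
$$x_{k+1}=x_k-\frac{\alpha}{4L}\frac{\widehat\nabla_k}{\|\widehat\nabla_k\|}.$$

**end for**

---

For Problem S, run Algorithm 1 once from $0$. For Problem P, run it $R$ times, starting from $0$ and then from each preceding output. Run $p$ uses $\alpha_p=2^{R-p}\alpha$ in place of $\alpha$, with $B,T,N$ unchanged.

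In every run, $C\le H\alpha$ and each step has length $\alpha/(4L)$. Hence Assumption 1 gives

$$\|\varphi_{i,k}(\xi)-\varphi_{i,k}(\xi')\|\le b_k\alpha.\tag{3}$$

At most $\bar T/2^j$ indices $k\ge1$ have $b_k=2^j$. Therefore

$$\sum_kb_k=O(\lambda_0N),\qquad\sum_kb_k^2=O(BN).\tag{4}$$

### B. Privacy analysis

Three published facts are used.

- *Gaussian mechanism* [17, Th. A.1]. For sensitivity $\varsigma$ and $\epsilon'<1$, Gaussian noise with standard deviation above $\varsigma\sqrt{2\ln(1.25/\delta')}/\epsilon'$ gives $(\epsilon',\delta')$-privacy.
- *Subsampling* [18]. Applying such a mechanism to a fraction $q$ of the samples, drawn without replacement, gives $(\ln(1+q(e^{\epsilon'}-1)),q\delta')$-privacy.
- *Composition* [19]. For any $\delta''\in(0,1)$, adaptively composing $(\epsilon_k,\delta_k)$-private mechanisms gives budgets $\frac12\sum\epsilon_k^2+\sqrt{2\ln(1/\delta'')\sum\epsilon_k^2}$ and $\delta''+\sum\delta_k$.

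**Theorem 1.** Under Assumptions 1 and 4 and condition (1), the $R$ runs of Algorithm 1 are together $(\epsilon,\delta)$-differentially private.

**Proof.** The adversary knows each starting point, so it suffices to prove $(\epsilon/R,\delta/R)$-privacy of one run.

Suppose a sample of Node $i$ is changed. Let $S=\{i\}$ for the eavesdropper. For a coalition, let $S$ be the component containing $i$ after the coalition is deleted. In both cases $S$ is exposed.

Reveal and fix the seeds outside $S$ and the masks on all edges with an endpoint outside $S$. The adversary's observation is then a function of the vectors $\tilde z_{v,k}$, $v\in S$. Since $S$ is connected, its internal masks add to these vectors a uniform tuple with sum zero. Thus the observation is a randomized function of the sums $z_{S,k}=\sum_{v\in S}z_{v,k}$. The earlier sums determine $x_0,\dots,x_k$.

By Lemma 1, choose $v\in S$ with $\omega_v\ge1/\kappa_i$. Fix all randomness of iteration $k$ except $d_{v,k}$ and the batch of Node $i$. Then

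$$z_{S,k}=\Big\lfloor\frac{Y+d_{v,k}}{\Delta}+U_{v,k}\Big\rfloor,\qquad Y=\bar\varphi_{v,k}+\Delta\sum_{v'\in S\setminus\{v\}}z_{v',k}.$$

By (3), replacing one element of the batch changes $Y$ by at most $b_k\alpha/\gamma_{i,k}+2\Delta\sqrt r\le2b_k\alpha/\gamma_{i,k}$. Put

$$\epsilon_k'=\frac{\lambda^3\sqrt{(t+1)r}\,b_k\kappa_i}{2n\gamma_{i,k}},\qquad\delta'=\frac{\delta}{2R(\bar T+1)}.$$

We have $\epsilon_k'<1$, by the definition of $\gamma_{i,k}$ if $\gamma_{i,k}<D$, and by Assumption 4 otherwise. The sensitivity divided by $\epsilon'_k$ is at most $4\sigma/(\lambda\kappa_i)$. The noise has standard deviation at least $\sigma/\kappa_i$. Hence $z_{S,k}$ is $(\epsilon'_k,\delta')$-private as a function of the batch.

Subsampling makes iteration $k$ $(\epsilon_k,\delta')$-private, with

$$\epsilon_k=\frac{2\gamma_{i,k}\epsilon'_k}{D}\le\frac{\lambda^3\sqrt{(t+1)\nu r}\,b_k}{nD}.$$

By (4) and Assumption 4, $\sum_k\epsilon_k^2=O(\epsilon^2/(R\lambda)^2)$. Composition with $\delta''=\delta/(2R)$ completes the proof. ∎

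### C. Convergence analysis

**Theorem 2.** Suppose the assumptions of Problem S or P, Assumption 4 and (1) hold. With probability at least $1-\beta$, the common final estimate meets the target. In every execution, Node $i$ makes

$$O\big(R\lambda^4\sqrt{t+1}\,Q_i+R(T+1)\big)$$

oracle calls, and each edge carries at most $3r\lceil\log_2M\rceil$ bits per iteration.

**Proof.** The number of calls follows from (4), and the number of bits from Steps 3 and 4.

Consider a run with $F(x_0)-F^*\le T\alpha^2/L$. Condition on the past at iteration $k$, and let $\varphi_k$ be the average of $\varphi_{i,k}(\xi_{i,l})$ over all $i,l$. The vector $\frac\Delta n\sum_iz_{i,k}-\varphi_k$ is the sum of three errors.

*Sampling error.* Nodes with $\gamma_{i,k}=D$ contribute none. Reveal the other nodes' draws one at a time. In a batch of size $\gamma$, draw $p$ changes the conditional mean of the batch sum by $(D-\gamma)/(D-p)\le1$ times the deviation of that draw from its conditional mean. By (3), the squared bounds on the resulting martingale increments sum to at most

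$$V=\frac{b_k^2\alpha^2}{n^2}\sum_{i:\gamma_{i,k}<D}\frac1{\gamma_{i,k}}\le\frac{b_k\alpha^2\,\Gamma_1(\mathbf Q)}{\lambda^3B}\le\frac{2\alpha^2}{\lambda^3}.$$

Such a martingale has norm above $u$ with probability at most $2e^{-u^2/(2V)}$ [20, Th. 3.5].

*Privacy noise.* By Lemma 1, its average is Gaussian with standard deviation $O(\sqrt{\lambda_0}\,\alpha/(\lambda^2\sqrt r))$ in each coordinate.

*Quantization error.* Its norm is at most $\Delta\sqrt r\le\alpha/(3\lambda)$.

For large $c_\lambda$, with probability at least $1-\beta/R$, all three errors have norm at most $\alpha/(3\lambda)$ at every iteration. Assume this event.

Since $\|\nabla F(x_k)\|\le\alpha(\sqrt{2T}+\bar T/4)=O(N\alpha)$, no coordinate of $\sum_iz_{i,k}$ wraps around modulo $M$. Thus $\|\bar z_k-\varphi_k\|\le\alpha/\lambda$. Each $\widehat\nabla_k$ is a sum of at most $1+\log_2H\le\lambda/4$ vectors $\bar z_{k'}$, and the corresponding $\varphi_{k'}$ telescope to $\nabla F(x_k)$. Hence

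$$\|\widehat\nabla_k-\nabla F(x_k)\|\le\alpha/4.$$

Whenever a step is taken, smoothness gives

$$F(x_{k+1})\le F(x_k)-\frac{\alpha}{4L}\cdot\frac\alpha2+\frac L2\Big(\frac\alpha{4L}\Big)^2=F(x_k)-\frac{3\alpha^2}{32L}.$$

Taking $\bar T$ steps would exceed the initial gap. So the norm test stops the run, at a point with $\|\nabla F(x_k)\|\le\alpha$. This settles Problem S.

For Problem P, run $p$ needs an initial gap of at most $T\alpha_p^2/L=4^{R-p+1}\eta$. By Assumption 3, it leaves a gap of at most $\alpha_p^2/(2\mu)=4^{R-p}\eta$. Induction and a union bound finish the proof. ∎

**Remark 3.** For fixed problem constants and $t$, Assumption 4 asks for $\tilde O(\sqrt{\nu r}/(\epsilon\alpha^{3/2}))$ samples in Problem S. This matches the requirement of [2] when $\nu=1$ and that of [3] when $\nu=n$. We do not claim that it is necessary.

### D. Trade-off between privacy and sample-size

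Let $\bar Q$ be a positive integer, and put $\Lambda=\ln(nDN\bar Q)$.

**Assumption 5.** For a sufficiently large universal constant $c_0$,

$$c_0n\le B\le\sqrt{nD},\qquad\delta\le\frac1{100nD},\qquad r\ge c_0\Lambda^2.$$

In addition, $T\ge c_0$ for Problem S, and $\Delta_0\ge c_0\eta$ for Problem P.

The condition $B\le\sqrt{nD}$ says that $\alpha$ is not below the statistical scale $C/\sqrt{nD}$.

**Theorem 3.** Let Assumption 5 hold, and let an algorithm solve Problem S or P with total oracle budget $\bar Q$. Let $A_1,\dots,A_g$ be disjoint sets of $s$ nodes each, with union $A\ne\mathcal V$. Suppose the nodes of $A$ together have oracle budget $Q_A$.

(i) Whether or not the algorithm is private, $Q_A\ge cNB(gs/n)^2$.

(ii) Suppose the algorithm is $(\epsilon,\delta)$-differentially private. Suppose also that $A_a\subseteq S_a$ for pairwise disjoint exposed sets $S_1,\dots,S_g$ whose union is not $\mathcal V$. Then

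$$Q_A\ge\frac{cN\sqrt r}{\Lambda}\cdot\frac{g^{3/2}s}{n}.$$

**Proof.** See Appendix B. ∎

Call $\mathbf Q$ *achievable* if some $(\epsilon,\delta)$-differentially private algorithm solves the problem with oracle budget $Q_i$ at each Node $i$.

**Theorem 4.** Consider Problem S or P and either adversary model.

(i) If $\mathbf Q$ is achievable and Assumption 5 holds with $\bar Q=\lceil\sum_iQ_i\rceil$, then $\Gamma_1(\mathbf Q)=O(\Lambda)$ and $\Gamma_2(\mathbf Q)=O(\Lambda^{3/2})$.

(ii) If Assumption 4 and (1) hold and $\min_iQ_i\ge T+1$, then $O(R\lambda^4\sqrt{t+1})\,\mathbf Q$ is achievable with quantized communication.

**Proof.** Part (ii) follows from Theorems 1 and 2.

For (i), let $I$ be separable, and order its budgets as $Q_{(1)}\le Q_{(2)}\le\cdots$. Given $p\le|I|$, apply Theorem 3(ii) with $s=1$ to the first $g=\max\{1,p-1\}$ nodes. Their exposed sets miss the $p$-th node if $p\ge2$. If $p=1$, the single exposed set is a proper subset of $\mathcal V$. Since these nodes have joint budget at most $gQ_{(p)}$,

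$$Q_{(p)}\ge\frac{cN\sqrt{rp}}{n\Lambda}.$$

Summing $Q_{(p)}^{-2}$ gives the bound on $\Gamma_2$. Ordering all $n$ budgets and using Theorem 3(i) in the same way gives $Q_{(p)}\ge cNBp/n^2$. Summing $Q_{(p)}^{-1}$ gives the bound on $\Gamma_1$. ∎

**Remark 4.** Both $\Gamma_1$ and $\Gamma_2$ are homogeneous of degree $-1$. So the two parts agree up to a common factor $\tilde O(\sqrt{t+1})$ on the budgets. The condition $Q_i\ge T+1$ follows from (1) when $B\ge n^2$. If the Gaussian noise is removed, the proof of Theorem 2 needs only $\Gamma_1\le1$. The second inequality in (1) is therefore the whole oracle cost of privacy, up to the stated factors.

### E. Oracle complexity

Let $Q^*$ be the least total oracle budget of an $(\epsilon,\delta)$-differentially private algorithm that solves the problem. The calls may be divided among the nodes adaptively.

**Theorem 5.** Let Assumption 4 hold, and let Assumption 5 hold with $\bar Q=\lceil N(B+\sqrt{nr})\rceil$. For Problem S or P,

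$$\tilde\Omega\big(N(B+\chi\sqrt r)\big)\le Q^*\le\tilde O\big((t+1)^{3/2}N(B+\chi\sqrt r)\big).\tag{5}$$

If all nodes must have the same budget, the least sum of the budgets satisfies (5) with $\sqrt\nu$ in place of $\chi$.

**Proof.** For the lower bounds, we may assume the total budget is at most $\bar Q$. Theorem 3(i) with $g=1$ and $s=n-1$ gives $cNB$. Take exposed sets attaining $\chi$, discard one if there are at least two, and apply Theorem 3(ii). This gives the other term.

For equal budgets with sum $Q$, we have $\Gamma_1=NB/Q$ and $\Gamma_2=N\sqrt{\nu r}/Q$. Theorem 4 then gives the last assertion.

It remains to prove the upper bound in (5). Let $S_i$ be a smallest exposed set containing $i$. Say that $i$ has class $j$ if $2^j\le|S_i|<2^{j+1}$. Let $n_j$ count the nodes of class $j$. Let $g_j$ be the largest number of disjoint exposed sets of size at least $2^j$. A separable set has at most $g_j$ nodes of class $j$. Hence the budgets

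$$Q_i=\frac Nn\Big(B+\sqrt{r\,g_j(1+\log_2n)}\Big)\quad\text{for $i$ of class $j$}$$

satisfy (1) and $Q_i\ge T+1$. We claim that

$$n_j\le2(2^{j+1}+t)g_j.\tag{6}$$

Then $n_j\sqrt{g_j}\le2(t+2)n\chi$, and Theorem 4(ii) gives (5).

Inequality (6) is immediate for the eavesdropper. For coalitions, call $i,i'$ *compatible* if $i\notin S_{i'}\cup\partial S_{i'}$ and $i'\notin S_i\cup\partial S_i$. For such a pair, write

$$X=S_i,\quad Y=S_{i'},\quad X'=X\setminus(Y\cup\partial Y),\quad Y'=Y\setminus(X\cup\partial X).$$

Then

$$\partial X'\subseteq(\partial X\setminus Y)\cup(\partial Y\cap X),\qquad\partial Y'\subseteq(\partial Y\setminus X)\cup(\partial X\cap Y).$$

So $|\partial X'|+|\partial Y'|\le2t$, and we may assume $|\partial X'|\le t$. The component of $X'$ containing $i$ is then exposed. By minimality it equals $X$, so $X\cap Y=\emptyset$.

The incompatibility graph on class $j$ has average degree at most $2(2^{j+1}+t)-1$. By Turán's theorem, at least $n_j/(2(2^{j+1}+t))$ nodes of this class are pairwise compatible. Their sets $S_i$ are disjoint, which proves (6). ∎

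**Remark 5.** For fixed $t$, Theorem 5 gives, for Problems S and P respectively,

$$\tilde\Theta\Big(\Big(\frac{L\Delta_0}{\alpha^2}+\frac C\alpha\Big)\Big(\frac C\alpha+\chi\sqrt r\Big)\Big),\qquad
\tilde\Theta\Big(\Big(\frac L\mu+\frac C{\sqrt{\mu\eta}}\Big)\Big(\frac C{\sqrt{\mu\eta}}+\chi\sqrt r\Big)\Big).$$

The budget $\epsilon$ enters only through the dataset size in Assumption 4. A similar independence of $\epsilon$ was found for smooth convex costs in [10]. The guarantee here is in probability, whereas that of [1] is in expectation.

## IV. Examples

The following orders are read directly from Definition 3.

| Graph | Adversary | $\nu$ | $\chi$ |
|---|---|---|---|
| Any | Eavesdropper | $n$ | $\sqrt n$ |
| 2-connected, or a path | One node | $1$ | $1$ |
| Star | One node | $n$ | $\sqrt n$ |
| $p$ equal paths joined at a hub | One node | $p$ | $\sqrt p$ |
| Ring with $p\ge1$ leaves attached at distinct nodes | One node | $p$ | $1+p^{3/2}/n$ |
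| Maximum degree at most $t$ | $t$ nodes | $n$ | $\sqrt n$ |

Suppose the assumptions of Theorem 5 hold and $r\ge B^2$. Up to logarithmic factors, three consequences follow.

First, the adversary models have different costs. On a ring, protection against an eavesdropper or two colluding nodes takes $\sqrt n$ times as many gradients as protection against one node.

Second, a small diameter does not reduce this cost. Against one node, a star needs $\sqrt n$ times as many gradients as a path.

Third, a common sample-size can be wasteful. On a ring with $p=n^{2/3}$ leaves, $\chi$ is constant while $\sqrt\nu$ has order $n^{1/3}$. Giving the larger budget only to the leaves saves a factor $n^{1/3}$.

## V. Conclusion

Under Assumptions 4 and 5, we have characterized the per-node and total oracle complexity of private distributed nonconvex optimization on every connected graph with at least two nodes. The per-node statement concerns budgets of at least $T+1$ calls. The bounds are tight up to logarithms against an eavesdropper and against coalitions of fixed size, and they are attained with quantized messages. The exact dependence on large coalition sizes is not determined here, nor is the complexity for datasets too small for these assumptions.

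## Appendix A: A useful lemma

The algorithm's symbols from Section III-A are reused with new meanings below. We build a function with $K=2^h$ consecutive stages on only $2h+3$ blocks of $m$ coordinates.

For $0\le a<b$, let $\psi_{a,b}(d)$ equal $1$ for $d\le a$, equal $\cos^2\frac{\pi(d-a)}{2(b-a)}$ on $[a,b]$, and equal $0$ for $d\ge b$. The function $\psi_{a,b}(\|\cdot\|)$ has a bounded Lipschitz gradient, with constants independent of the dimension. Put $\phi(y)=y\,\psi_{10,20}(\|y\|)$. Then $\|\phi\|\le20$, and its Jacobian $J_\phi$ has norm at most $1+\pi$.

Take a complete binary tree with leaves $1,\dots,K$ from left to right. Leaves have height $0$. The children of $\tau$ are $\tau0$ (left) and $\tau1$ (right), and the root counts as a left vertex. The *stage* of a vertex is the index of its rightmost leaf.

The variable $x$ consists of a block $y\in\mathbb R^m$ and, for each height $k=0,\dots,h$, a left block and a right block in $\mathbb R^m$. Let $w_\tau$ be the block with the height and side of $\tau$. Many vertices share one block.

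Fix unit vectors $v_\tau\in\mathbb R^m$, called *keys*, and vectors $u_j,z_j\in\mathbb R^m$ for $j\le K$. Put

$$\sigma_k=2^{3k/4},\qquad V_0=81,\qquad V_k=2V_{k-1}+\sigma_{k-1}+\sigma_k,$$

so that $2^k\le V_k=O(2^k)$. For $\tau$ of height $k$, define

$$d_\tau=\|w_\tau/\sigma_k-v_\tau\|,\quad s_\tau=\psi_{1/8,1/4}(d_\tau),\quad p_\tau=\psi_{0,1/2}(d_\tau),\quad q_\tau=\psi_{0,4}(d_\tau).$$

For a leaf $j$ and an inner vertex $\tau$, respectively, put

$$e_j=\psi_{1/8,1/4}(\|y-u_j\|),\qquad H_j=40-\langle z_j,\phi(y)\rangle,$$

$$e_\tau=s_{\tau1},\qquad H_\tau=\mathcal J_{\tau0}[G_{\tau1}].$$

Here, for any $\tau$ of height $k$,

$$G_\tau=H_\tau+\sigma_k(1-e_\tau q_\tau),\qquad
\mathcal J_\tau[G']=(1-s_\tau)(G_\tau+V_k)+s_\tau G'+\sigma_k(1-p_\tau).$$

Finally, let

$$G=\mathcal J_{\rm root}[0],\qquad P=\tfrac12\|y\|^2+\tfrac12\sum_w(\|w\|-\sigma_{k(w)})_+^2,\qquad\Phi(x;z)=G+P.$$

The sum runs over the blocks other than $y$, and $k(w)$ is the height of block $w$.

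Informally, finishing a subtree turns on $e_\tau$, which guides $w_\tau$ to its key. For a left vertex, this switches to the right subtree and frees all lower blocks for reuse.

For $j=1,\dots,K+1$, obtain $\Phi^{(j)}$ by replacing $s_\tau,p_\tau,e_\tau$ by zero at all vertices of stage at least $j$. Thus $\Phi^{(K+1)}=\Phi$. The function $W^{(j)}(x;z)=\Phi^{(j)}(x;z)-\Phi^{(j)}(x;0)$ is linear in $z$. Define the closed sets

$$\mathcal K_j=\{x:d_\tau\le\tfrac12\text{ for some $\tau$ of stage }j\},\qquad\mathcal U_j=\{x:\|y-u_j\|\le\tfrac14\}.$$

**Lemma A.1.** There is a universal $c_1\ge1$ with the following properties.

(i) $\Phi^{(j)}(\cdot;0)$ is $c_1$-smooth. Both the Lipschitz constant and the smoothness constant of $W^{(j)}(\cdot;z)$ are at most $c_1\max_{j'}\|z_{j'}\|$.

(ii) $\Phi^{(j)}$ does not depend on keys of stage at least $j$, on $u_j,\dots,u_K$, or on $z_{j+1},\dots,z_K$. Moreover, $\Phi^{(j+1)}=\Phi^{(j)}$ outside $\mathcal K_j\cup\mathcal U_j$, and $W^{(j+1)}=W^{(j)}$ outside $\mathcal K_j$.

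(iii) Suppose $\|z_j\|\le2$ and $\|z_j-u_j\|\le1/16$ for all $j$. Then $\min\Phi=0$, $\Phi(0;z)\le c_1K$, and $\Phi\ge K$ outside $\mathcal K_K$. Everywhere, $\|\nabla\Phi\|^2\ge2\Phi/(c_1K)$.

**Proof.** (i) Suppose all $\|z_j\|\le2$. Induction gives $0\le G_\tau\le V_k$ at height $k$. At that height, $s_\tau,p_\tau,q_\tau,e_\tau$ have gradients $O(1/\sigma_k)$ and, almost everywhere, Hessians $O(1/\sigma_k^2)$.

Let $\ell_k$ and $L_k$ be the largest Lipschitz and smoothness constants of $G_\tau$ at height $k$. Both are $O(1)$ for $k=0$. Since $\mathcal J_\tau$ takes a convex combination, the product rule gives

$$\ell_{k+1}\le\ell_k+O\Big(\frac{V_k}{\sigma_k}+1\Big),\qquad
L_{k+1}\le L_k+O\Big(\frac{\ell_k}{\sigma_k}+\frac{V_k}{\sigma_k^2}+\frac1{\sigma_k}\Big).$$

Hence $\ell_k=O(2^{k/4})$ and $L_{k+1}\le L_k+O(2^{-k/2})$. So $G$ is $O(1)$-smooth, and $P$ is $1$-smooth.

The part linear in $z$ is an iterated convex combination of the functions $-\langle z_j,\phi(y)\rangle$ and $0$. For $\max_j\|z_j\|\le1$, its values are bounded by $20$. The product rule now increases its Lipschitz constant by $O(1/\sigma_k)$ at height $k$. This is summable, and the smoothness constant then also increases by $O(1/\sigma_k)$. Linearity gives the bound for all $z$. All these estimates survive replacing some of the factors by zero.

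(ii) The function $q_\tau$ appears only multiplied by $e_\tau$. This gives the claims about the keys and the vectors $u_{j'}$. For $j'\ge2$, the coefficient of $\langle z_{j'},\phi(y)\rangle$ contains the factor $s_\tau$, where $\tau$ is the left child of the lowest common ancestor of $j'-1$ and $j'$. This vertex has stage $j'-1$, which gives the claim about $z$.

Outside $\mathcal K_j\cup\mathcal U_j$, all $s_\tau,p_\tau,e_\tau$ of stage $j$ vanish. The linear part involves only the factors $s_\tau$, and those of stage $j$ vanish outside $\mathcal K_j$.

(iii) We have $0\le G=O(K)$ and $P(0)=0$. Also, $\Phi=0$ when $w_{\rm root}=\sigma_hv_{\rm root}$ and all other blocks vanish. Outside $\mathcal K_K$, $G\ge V_h\ge K$. For the last claim, we first show that

$$d_{\rm root}\ge1/8\quad\Longrightarrow\quad\|\nabla\Phi\|\ge1/30.\tag{7}$$

For $\tau$ of height $k$ with $d_\tau>0$, let $\partial_\tau$ be the derivative along the unit vector pointing from $\sigma_kv_\tau$ to $w_\tau$. Then $\partial_\tau d_\tau=1/\sigma_k$. Since $\langle w,w-\sigma_kv_\tau\rangle\ge\|w\|(\|w\|-\sigma_k)$,

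$$\partial_\tau P\ge0,\qquad\text{and}\qquad\partial_\tau P\ge\sigma_k(d_\tau-2)^2/d_\tau\ge1/3\ \text{ if }d_\tau\ge3.\tag{8}$$

Suppose $x$ violates (7). Call $\tau$ *active* if, near $x$, the function $G-G_\tau$ has two properties. It does not depend on $y$ or on blocks of smaller height. It depends on $w_\tau$ only through $d_\tau$, and is nondecreasing in $d_\tau$.

Let $\tau$ be the root or the left child of an active vertex. Near $x$, $G$ depends on $w_\tau$ only through a term $\mathcal J_\tau[G']$, where $G'\le V_k$ does not involve $w_\tau$. Hence

$$\partial_\tau G=-(G_\tau+V_k-G')\partial_\tau s_\tau-(1-s_\tau)\sigma_ke_\tau\partial_\tau q_\tau-\sigma_k\partial_\tau p_\tau\ge|\psi_{0,1/2}'(d_\tau)|.\tag{9}$$

The right side exceeds $2$ on $[1/8,1/4]$. By (8), $d_\tau\notin[1/8,1/4]$, so $s_\tau$ is constant near $x$.

In particular, $d_{\rm root}>1/4$ and the root is active. At an active inner vertex $\tau$, either $d_{\tau0}>1/4$ and $\tau0$ is active, or $d_{\tau0}<1/8$ and $\tau1$ is active. This produces an active path from the root to a leaf $j$. Every left vertex on this path has $d_\tau>1/4$.

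At that leaf,

$$\nabla_y\Phi=y-J_\phi(y)^\top z_j+a(y-u_j),$$

where $a\ge0$, and $a=0$ unless $\|y-u_j\|\le1/4$. If $\|y\|\ge10$, this vector has norm at least $10-2(1+\pi)>1$. So $\|y\|<10$ and $J_\phi(y)=I_m$. The component along $y-u_j$ is then at least $\|y-u_j\|-1/16$. Therefore $\|y-u_j\|<1/8$ and $e_j=1$.

Now let $\tau$ lie on the path with $e_\tau=1$. If $d_\tau\ge1/8$, then

$$\partial_\tau\Phi\ge|\psi_{0,4}'(d_\tau)|+\partial_\tau P>1/30.$$

Here we used (8) and $|\psi'_{0,4}|\ge\frac\pi8\sin\frac\pi{32}>\frac1{30}$ on $[1/8,3]$. So $d_\tau<1/8$. Thus $\tau$ is a right child and $s_\tau=1$, which means that its parent has $e=1$. Repeating this up the path shows that the root is a right child. This contradiction proves (7).

If $d=d_{\rm root}<1/8$, then $G=\sigma_h\sin^2(\pi d)$, while (8) and (9) give $\|\nabla\Phi\|\ge\pi\sin(2\pi d)$. Together with (7), this yields $G\le O(K)\|\nabla\Phi\|^2$ everywhere.

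Since $G$ is nonnegative and $O(1)$-smooth, $\|\nabla G\|^2=O(G)$. Hence

$$2P=\|\nabla P\|^2\le2\|\nabla\Phi\|^2+O(G).$$

It follows that $\Phi\le O(K)\|\nabla\Phi\|^2$. ∎

## Appendix B: Proof of Theorem 3

It suffices to treat Problem P with $\Delta_0\ge c_2\eta$, where $c_2=128c_1$. Indeed, for Problem S take $\eta=\Delta_0/c_2$ and $\mu=\alpha^2/(2\eta)\le L$. Under Assumption 3, an $\alpha$-stationary point is $\eta$-optimal. This substitution leaves $B$ unchanged and decreases $N$ by at most a constant factor.

Choose a node $o\notin A$. In part (ii), choose it outside all the sets $S_a$. The proof has six steps.

**Step 1: The random instance.** Put

$$b=\frac{B}{64c_1^{3/2}}\ge n,\qquad\rho=\frac{n}{bs\sqrt g}\le1.$$

If $L/\mu\ge4c_1^2b$ (the *chain case*), let $K=2^h$ be the largest power of two not exceeding $L/(4c_1^2b\mu)$. Otherwise (the *quadratic case*), let $K=1$ and $h=0$. In both cases,

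$$Kb\ge cN,\qquad K\le N.\tag{10}$$

Let $m=\lfloor r/(2h+3)\rfloor$. The costs will not depend on leftover coordinates. We have $m\ge cr/\Lambda\ge cc_0\Lambda$.

Call an event *negligible* if its probability is $O(e^{-cm})$. Only $(nDN\bar Q)^{O(1)}$ such events occur below. For large $c_0$, their total probability is at most $0.01$.

Draw independent uniform keys and independent $\mathcal N(0,I_m)$ vectors $\theta_{a,j}$ and $Z_{i,l,j}$. For $i\in A_a$, put

$$X_{i,l,j}=\rho\theta_{a,j}+Z_{i,l,j},\qquad u_j=\frac1{\sqrt{gm}}\sum_{a=1}^g\theta_{a,j}.$$

Let $\Xi$ be the product of $K$ balls of radius $4$ in $\mathbb R^m$. For $i\in A$, component $j$ of $\xi_{i,l}$ is the projection of $X_{i,l,j}/\sqrt m$ onto that ball. All other samples are zero. Let

$$z=\frac b{nD}\sum_{i\in A}\sum_{l=1}^D\xi_{i,l}.$$

Without projection, $z_j-u_j$ is centered Gaussian with coordinate variance at most $b^2/(nDm)\le1/(64^2m)$. So, outside negligible events, projection changes nothing and

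$$\|z_j\|\le2,\qquad\|z_j-u_j\|\le1/16\quad\text{for all }j.\tag{11}$$

The costs are $\ell_i(x,\xi)=\lambda_1\tilde\ell_i(x/\lambda_2,\xi)$, chosen as follows.

*Chain case.* Take $\tilde\ell_o=n\Phi(\cdot;0)$, take $\tilde\ell_i(\cdot,\xi)=bW^{(K+1)}(\cdot;\xi)$ for $i\in A$, and take zero elsewhere. Their empirical average is $\Phi(\cdot;z)$. Set $\lambda_1=2\eta/K$ and $\lambda_1/\lambda_2^2=c_1K\mu$, so that $\lambda_1/\lambda_2=\sqrt{c_1}\alpha$.

By Lemma A.1(i), the costs have smoothness at most $4c_1^2bK\mu\le L$. Their gradient differences are at most $8c_1^{3/2}b\alpha\le C$. Under (11), Lemma A.1(iii) gives Assumptions 2 and 3. It also shows that every $\eta$-optimal point, divided by $\lambda_2$, lies in $\mathcal K_K$.

*Quadratic case.* Take $\tilde\ell_i=\frac12\|y\|^2-b\langle\xi,y\rangle$ for $i\in A$, and $\frac12\|y\|^2$ elsewhere. Their empirical average is $\frac12\|y-z_1\|^2$ plus a constant. Set $\lambda_1=64\eta$ and $\lambda_1/\lambda_2^2=\mu$.

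The smoothness is $\mu\le L$, and gradient differences are at most $8\sqrt{32}\,b\alpha\le C$. Under (11), Assumptions 2 and 3 hold. Every $\eta$-optimal point, divided by $\lambda_2$, lies in $\mathcal U_1$, because $32(3/16)^2>1$. In this case put $\mathcal K_1=\emptyset$.

From now on, all query points are divided by $\lambda_2$.

**Step 2: Truncated runs.** Treat the estimate of Node $o$ as one extra call, whose answer is ignored. There are then at most $2\bar Q$ calls. Order them by round, then by node, then in local order. Each call is determined by the seeds and the earlier answers.

Let *oracle $j$* use $\Phi^{(j)}$ and $W^{(j)}$ in the chain case. In the quadratic case, oracles $1$ and $2$ are both the true oracle. All these costs satisfy Assumption 1. Let *run $j$* be the execution with oracle $j$, using common seeds and data. Run $K+1$ is the true execution.

A call *opens stage $j$* if its point lies in $\mathcal K_j$, or if it is made by $o$ and its point lies in $\mathcal U_j$. Every call opens stage $0$. Lemma A.1(ii) has two consequences:

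- A call that does not open stage $j$ receives the same answer from oracles $j$ and $j+1$.
- In run $j$, an answer involves $X_{i,l,j}$ only if the call names sample $(i,l)$ and opens stage $j-1$.

Run $j$ is independent of the keys of stage at least $j$ and of $u_{j+1},\dots,u_K$. For a fixed point, $d_\tau\le1/2$ requires $\langle v_\tau,w_\tau/\|w_\tau\|\rangle\ge\sqrt3/2$, which is negligible. It is also negligible that $u_{j'}\sim\mathcal N(0,I_m/m)$ lies in a fixed ball of radius $1/4$. Outside negligible events, therefore, for every $j\le K$,

$$\text{no call of run $j$ lies in }\bigcup_{j'\ge j}\mathcal K_{j'}\ \cup\ \bigcup_{j'>j}\mathcal U_{j'}.\tag{12}$$

**Step 3: The cost of one stage without privacy.** Fix $j$ and consider run $j$. Condition on the keys and on all Gaussian vectors of the other stages. This fixes the costs of oracle $j$. Drop the index $j$ from $\theta,Z,X,u$.

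Let $\mathcal R_a(q)$ be the set of samples of $A_a$ named by calls before call $q$ that open stage $j-1$. Write $R_a=|\mathcal R_a(q)|$. Let $\mathcal H_q$ be generated by the seeds, the successively revealed vectors $X_{i,l}$ of these samples, and the independent auxiliary randomness used in Step 5.

Call $q$ is $\mathcal H_q$-measurable, and each newly revealed sample is selected from past information. By induction, the $\theta_a$ are independent given $\mathcal H_q$, with laws

$$\mathcal N\Big(\frac{\rho}{1+\rho^2R_a}\sum_{\mathcal R_a(q)}X_{i,l},\ \frac{I_m}{1+\rho^2R_a}\Big).\tag{13}$$

Suppose $\sum_aR_a\le g/\rho^2$. By convexity, $u$ is conditionally an isotropic Gaussian with coordinate variance at least $1/(2m)$. It is then negligible that call $q$ lies in $\mathcal U_j$.

Consequently, with probability at least $0.9$,

$$\text{every call $q$ of Node $o$ in run $j$ that lies in $\mathcal U_j$ has }\sum_a|\mathcal R_a(q)|\ge M_*,\tag{14}$$

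where $M_*=g/\rho^2=(bgs/n)^2$. Steps 4 and 5 prove (14) with another value of $M_*$ under the hypotheses of part (ii).

**Step 4: Two facts about cuts.** Fix the costs and partition the nodes. Let $\Omega_a$ collect the seeds, data and any further variables of part $a$, and suppose the $\Omega_a$ are independent. Let $\Pi_k$ be the messages exchanged between different parts before round $k$.

*Fact 1.* The $\Omega_a$ are independent given $\Pi_k$, for every $k\le\infty$.

Indeed, the messages leaving part $a$ in round $k$ are a function of $(\Pi_k,\Omega_a)$. Conditioning independent variables on separate functions of them preserves independence. Induction handles finite $k$, and martingale convergence handles $k=\infty$.

*Fact 2.* Let $S$ be exposed, and let $\Pi_S$ be all messages entering or leaving $S$. Then $\Pi_S$, together with all seeds outside $S$, is $(\epsilon,\delta)$-private with respect to the samples in $S$.

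Indeed, $\Pi_S$ is private because an admissible adversary sees it. Select one of two adjacent datasets by a fair coin included in the variables of $S$. By Fact 1, the outside seeds are independent of this coin given $\Pi_S$. They can therefore be generated from $\Pi_S$ by the same kernel under both datasets. Privacy is preserved by this post-processing.

**Step 5: The cost of one stage with privacy.** In run $j$, use the parts $S_1,\dots,S_g$ and their complement $S_0$, which contains $o$. Include $\theta_a$ and the $Z_{i,l}$, $i\in A_a$, in $\Omega_a$. These collections are independent, and oracle $j$ does not involve $u$, so Fact 1 applies.

The calls of $o$ in round $k$ are determined by $(\Pi_k,\Omega_0)$. For each such call, use auxiliary randomness to draw $J=200\bar Q$ independent *copies* $\theta'=(\theta'_1,\dots,\theta'_g)$ from the conditional law of $\theta=(\theta_1,\dots,\theta_g)$ given $(\Pi_k,\Omega_0)$. Fix versions of these laws, so that the construction is defined for every transcript. For each copy, write

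$$u'=\frac1{\sqrt{gm}}\sum_a\theta'_a,\qquad\vartheta_a=\frac{\theta_a'}{\|\theta_a'\|},$$

with $\vartheta_a=0$ if $\theta'_a=0$. Choose $\zeta=O(\sqrt\Lambda)$ so that $2e\,nD\bar QJe^{-\zeta^2/2}\le0.01$. For large $c_0$, we have $\zeta\le\sqrt m/4$.

We establish four properties, simultaneously for all calls of $o$ and their copies.

*(a) If a call at $y$ has $\|y-u\|\le1/4$, then one of its copies has $\|y-u'\|\le1/4$.*

Let $p$ be the conditional probability of the first event. The failure probability for this call is $\mathbb E[p(1-p)^J]\le1/J$. Over all calls, it is at most $0.01$.

*(b) Every copy satisfies $\|\theta_a'\|\le1.01\sqrt m$ for all $a$, $\|u\|^2\ge0.99$, $\|u'\|^2\ge0.99$, and*

$$Y:=\frac1{gm}\sum_{a\ne a'}\langle\theta_a,\theta'_{a'}\rangle\le0.1.$$

Fix the position of the call among those of $o$, and fix one copy. For $U\subseteq\{1,\dots,g\}$, form the hybrid that takes $\theta_a$ for $a\in U$ and $\theta'_a$ otherwise. By Fact 1, it has the same conditional law as $\theta$ given $(\Pi_k,\Omega_0)$. Summing over the possible rounds shows that its law, restricted to the event that the call occurs, is dominated by the standard Gaussian law. Taking $U$ empty or full shows that failure of the norm bounds is negligible.

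Next put

$$Y_U=\frac1{gm}\Big\langle\sum_{a\in U}\theta_a,\sum_{a\notin U}\theta'_a\Big\rangle.$$

The average of $Y_U$ over all $U$ is $Y/4$. Independent standard Gaussian vectors in $\mathbb R^m$ satisfy $\mathbb Ee^{v\langle Z,Z'\rangle}=(1-v^2)^{-m/2}$ for $|v|<1$. Since $\sqrt{|U|(g-|U|)}/g\le1/2$, Jensen's inequality gives, for $0<v\le1$,

$$\mathbb E\big[\mathbf 1_{\text{call occurs}}\,e^{vmY/4}\big]\le(1-v^2/4)^{-m/2}\le e^{v^2m/4}.$$

Taking $v=0.05$ shows that $Y>0.1$ is negligible.

*(c) Every copy satisfies $\langle\vartheta_a,Z_{i,l}\rangle\le\zeta$ for all $a$, all $i\in A_a$ and all $l$.*

Fix $(i,l)$ with $i\in A_a$, and condition on $\theta$ and all other vectors $Z$. The nodes outside $S_a$ can be simulated from $\Pi_{S_a}$, their seeds and their now fixed data. By Fact 2, the entire list of copies is private with respect to sample $(i,l)$.

Compare with the adjacent dataset formed by using $0$ in place of $Z_{i,l}$. The list produced from that dataset is independent of $Z_{i,l}$. Apply the privacy inequality for each value of $Z_{i,l}$ and integrate. This gives

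$$\mathbb P\big(\text{some copy has }\langle\vartheta_a,Z_{i,l}\rangle>\zeta\big)\le2e^\epsilon\bar QJe^{-\zeta^2/2}+\delta.$$

A union bound over at most $nD$ samples gives failure probability at most $0.02$.

*(d) Every copy attached to call $q$ satisfies, for all $a$,*

$$\Big\langle\vartheta_a,\ \theta_a-\rho\sum_{\mathcal R_a(q)}Z_{i,l}\Big\rangle\le\zeta\sqrt{1+\rho^2R_a}.$$

The copy is $\mathcal H_q$-measurable. The second vector is $1+\rho^2R_a$ times the deviation of $\theta_a$ from its mean in (13). Its conditional law is therefore $\mathcal N(0,(1+\rho^2R_a)I_m)$. The total failure probability is at most $2g\bar QJe^{-\zeta^2/2}\le0.01$.

All four properties hold with probability at least $0.9$. Suppose they do, and let call $q$ of Node $o$ lie in $\mathcal U_j$. By (a), one of its copies has $\|u-u'\|\le1/2$. By (b), $\langle u,u'\rangle\ge0.865$, and so

$$\sum_a\langle\theta_a,\theta'_a\rangle\ge0.765\,gm.$$

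By (c) and (d), $\langle\vartheta_a,\theta_a\rangle\le\zeta(1+2\rho R_a)$. Hence

$$0.765\,gm\le1.01\sqrt m\,\zeta\Big(g+2\rho\sum_aR_a\Big).$$

Since $\zeta\le\sqrt m/4$, statement (14) holds with

$$M_*=\frac{g\sqrt m}{4\rho\zeta}\ge\frac{cb\sqrt r}{\Lambda}\cdot\frac{g^{3/2}s}{n}.$$

**Step 6: Adding the stages.** Use the value of $M_*$ from Step 3 for part (i), and from Step 5 for part (ii). By Markov's inequality, (14) holds for at least $K/2$ stages with probability at least $0.8$.

Properties (11) and (12) hold together with probability at least $0.99$. Given any instance satisfying (11), Node $o$ succeeds with probability at least $1/2$. So there is an outcome on which all these events occur. Fix it.

Let $q_j$ be the first call of run $j$ that opens stage $j$, with $q_j=\infty$ if there is none. Put $q_0=1$. Runs $j$ and $j+1$ agree up to and including the choice of call $q_j$. By (12), $q_{j+1}>q_j$ if $q_j$ is finite, and $q_{j+1}=\infty$ otherwise. It follows that the true execution agrees with run $j$ up to the choice of call $q_j$.

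The successful estimate of $o$ opens stage $K$ in the true execution. So $q_K$ is finite, and hence every $q_j$ is finite. By (12), call $q_j$ is made by $o$ and lies in $\mathcal U_j$.

In run $j$, no call before $q_{j-1}$ opens stage $j-1$. Whenever (14) holds, the nodes of $A$ therefore make at least $M_*$ of the calls $q_{j-1},\dots,q_j-1$. These ranges are disjoint parts of the true execution. Thus

$$Q_A\ge KM_*/2.$$

Substituting the two values of $M_*$ and using (10) proves both parts. ∎

## References

[1] J. Chen, J. Wang, and J.-F. Zhang, "Differentially private distributed nonconvex stochastic optimization with quantized communication," arXiv:2403.18254, 2024.

[2] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," in *Proc. ICML*, 2023.

[3] A. Lowy, A. Ghafelebashi, and M. Razaviyayn, "Private non-convex federated learning without a trusted server," in *Proc. AISTATS*, 2023.

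[4] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[6] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[7] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[8] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," in *Proc. COLT*, 2023.

[9] J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" in *Proc. NeurIPS*, 2021.

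[10] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv:2511.13999, 2025.

[11] E. Cyffers and A. Bellet, "Privacy amplification by decentralization," in *Proc. AISTATS*, 2022.

[12] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," in *Proc. ITCS*, 2025.

[13] G. Kreitz, M. Dam, and D. Wikström, "Practical private information aggregation in large networks," in *Proc. NordSec*, 2010.

[14] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. FOCS*, 2015.

[16] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. FOCS*, 2010.

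[17] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[18] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *Proc. NeurIPS*, 2018.

[19] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
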